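# BOUNDS ON THE ATTAINABLE CONVERGENCE RATE OF PENALTY AND MULTIPLIER METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the method of multipliers can be accelerated by changing its updating rule. The problems have $m$ equality constraints and Lipschitz Hessians, and satisfy the second order sufficiency conditions. A rule may choose each multiplier and each penalty parameter $c_k\ge1$ as any deterministic function of the values and gradients found at the previous minimizing points. For every such rule we construct one problem on which an explicit lower bound for the error holds at every iteration. The bound shows that Bertsekas's estimate $\prod_i(M/c_i)$ cannot be improved during the first $m$ minimizations, except in the constant $M$. If the penalty parameters grow at most geometrically and $m\ge2$, it also limits the order of convergence to $\tau_{m-1}$, where $\tau_j>1$ solves $\tau^{j+1}=\tau^j+1$. A secant rule with sufficiently large parameters has order at least $\tau_m$. The best order is therefore $1+(\ln m-\ln\ln m+o(1))/m$. It is exactly $(1+\sqrt5)/2$ for one constraint, and exactly 2 if higher derivatives at the minimizing points may be used. The first order lower bound extends to all deterministic methods that minimize a strongly convex function with Lipschitz Hessian from values and gradients.

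## 1. Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$. For $k=1,2,\dots$, the method of Hestenes [9] and Powell [16] finds a minimizing point $x_k$ of

$$L(x,y_k,c_k)=f(x)+y_k'h(x)+\frac{c_k}{2}\|h(x)\|^2\tag{2}$$

and then sets $y_{k+1}=y_k+c_kh(x_k)$. A prime denotes transposition.

Bertsekas [2] placed this method in a larger class, in which $y_{k+1}$ and $c_{k+1}$ come from an unspecified procedure. Let $\bar x$ be a solution with multiplier $\bar y$. Under second order sufficiency and Lipschitz continuity of the Hessians, and for large $c_i$, his estimates for the Hestenes–Powell update give

$$\|x_k-\bar x\|\le\|y_1-\bar y\|\prod_{i=1}^k\frac{M}{c_i}.\tag{3}$$

Polyak and Tret'yakov [15] obtained similar estimates. Bertsekas singled out the choice of the updating procedure as the main question about the class. He also discussed the Newton and variable metric updates of Buys [7], and doubted their value when there are many variables and constraints.

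In this paper we bound what any deterministic procedure can gain over (3) from the data at the points $x_k$. The answer involves the generalized Fibonacci numbers with lag $j\ge0$,

$$F_j(i)=1\quad(0\le i\le j),\qquad F_j(i)=F_j(i-1)+F_j(i-1-j)\quad(i>j),$$

and the products

$$T_k(j,M)=\prod_{i=1}^k\Big(\frac{M}{c_i}\Big)^{F_j(k-i)}.\tag{4}$$

For every rule that uses values and gradients, we find a problem with

$$\|x_k-\bar x\|\ge T_k\big(\max\{m-1,1\},\,1/M_1\big)\qquad\text{for all }k,$$

where $M_1$ depends only on $m$. Conversely, under the assumptions of [2], a secant rule with sufficiently large $M_2$ and $c_i$ achieves $\|x_k-\bar x\|=O(T_k(m,M_2))$. When second derivatives are available, both bounds hold with lag zero.

The exponents in the lower bound all equal 1 for $k\le m$. This gives a precise form to the doubt expressed in [2]. Later the exponents grow geometrically, with a ratio that tends to 1 as $m$ increases.

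Our upper bounds adapt known ideas. Newton's update is analyzed in [3]. The sequential secant method of Wolfe [17] has order at least $\tau_m$ when its steps remain uniformly linearly independent [14, § 11.3], and stabilized versions appear in [6], [11]. See [4] for related methods.

The main contribution is the lower bound. Building a problem in response to the algorithm is the technique of Nemirovsky and Yudin [13]. Perturbations that vanish at earlier iterates were used by Brent, Winograd and Wolfe [5] to limit the order of root-finding methods in one variable. In several variables, the maximal order theory of Woźniakowski [18] and Jankowska [10] concerns iterations with a prescribed pattern of information. The sharp bounds of Nemirovsky [12] and of Drori and Taylor [8] apply to arbitrary deterministic methods, but need a dimension of about twice the number of steps. Arjevani, Shalev-Shwartz and Shamir [1] avoid that requirement by restricting the form of the iteration.

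Here the dimension is fixed, the number of steps is unlimited, and the rule has unlimited memory and may place its points freely. To our knowledge, the best order of convergence of gradient-based minimization had not been determined in this generality, even asymptotically in $m$.

The results are stated in § 2 and proved in § 3. In § 4 we pass to the dual functional and obtain lower bounds for unconstrained minimization and for systems of equations. Two variants of the construction are given in § 5.

## 2. Updating rules and their convergence rates

We use the assumptions of [2].

**A.** The functions $f,h$ are twice continuously differentiable near the solution $\bar x$, and the gradients $\nabla h_i(\bar x)$ are linearly independent. The multiplier $\bar y$ satisfies $\nabla f(\bar x)+\nabla h(\bar x)\bar y=0$. The Hessian of $f+\bar y'h$ at $\bar x$ is positive definite on the null space of $\nabla h(\bar x)'$.

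**B.** The Hessians of $f$ and of the $h_i$ are Lipschitz continuous near $\bar x$.

As in [2], $x_k$ is the exact local minimizing point of (2) near $\bar x$. In our examples it is also the unique global minimizing point.

A *first order rule* chooses $y_k\in R^m$ and $c_k\ge1$ as deterministic functions of the data

$$x_i,\quad f(x_i),\quad h(x_i),\quad\nabla f(x_i),\quad\nabla h(x_i),\qquad 1\le i<k.$$

A *local rule* may also use all higher derivatives of $f$ and $h$ at these points. No continuity is required of a rule, and the $y_k$ need not be bounded. The minimization of (2) is treated as a black box, so information gathered at its intermediate points is not available to the rule.

We put $T_k=1$ for $k\le0$. Then (4) is equivalent to

$$T_k=\frac{M}{c_k}\,T_{k-1}T_{k-1-j},\qquad k\ge1.\tag{5}$$

An informal argument explains this recursion. Let $p(u)=\min\{f(x):h(x)=u\}$ be the local primal functional. The $k$th minimization reveals $p$ and $\nabla p$ at $u_k=h(x_k)$, and the rule must estimate $\bar y=-\nabla p(0)$. The last $j\le m-1$ points leave a direction in which the curvature of $p$ has not been measured. Older points constrain that curvature only to within about $\|u_{k-j}\|$. One thus expects an error $\|u_k\|\,\|u_{k-j}\|$ in the multiplier, and the next minimization divides it by $c_{k+1}$. The work in the proof is to stop the rule from escaping this error by placing its points in special position.

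**PROPOSITION 1.** *Let $n\ge m\ge1$. There is a constant $M_1=O(m)$, depending only on $m$, with the following property. Consider either*

(a) *a first order rule, with $j=\max\{m-1,1\}$, or*

(b) *a local rule, with $j=0$.*

*Then there is a problem* (1) *satisfying* A *and* B *on which the rule generates sequences with*

$$\|x_k-\bar x\|\ge T_k(j,1/M_1),\qquad\|y_k-\bar y\|\ge c_kT_k(j,1/M_1)\qquad\forall k\ge1.\tag{6}$$

*In this problem $h$ is a coordinate projection, $\|\bar y\|\le1$, $\frac12I\le\nabla^2f\le\frac32I$, and $\nabla^2f$ has Lipschitz constant at most 1 on $R^n$.*

*For first order rules and $0\le j\le(m-1)/2$, the same conclusion holds with an absolute constant in place of $M_1$.*

The $c_i$ in (6) are the values that the rule actually selects on this problem. For $k\le m$, part (a) reads

$$\|x_k-\bar x\|\ge\prod_{i=1}^k\frac1{M_1c_i},$$

which has the form of (3). By the last assertion, a bound of this form with an absolute constant holds for $k\le(m+1)/2$. Exact minimizing points satisfy both termination criteria of [2], so these bounds also limit what can be guaranteed under either criterion.

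We next describe two rules that nearly attain (6). Write

$$u_k=h(x_k),\qquad\lambda_k=y_k+c_ku_k.$$

The *secant rule* has a parameter $M_2$ and an initial multiplier estimate $z_0$. Let $t_k=T_k(m,M_2)$, and let $e_i$ be the coordinate vectors of $R^m$, indexed modulo $m$. Define

$$s_i=\frac{u_i-u_{i+1}}{t_i},\quad q_i=\frac{\lambda_i-\lambda_{i+1}}{t_i}\quad(i\ge1),\qquad s_i=e_i,\quad q_i=0\quad(i\le0).$$

The rule is

$$y_k=z_{k-1}-c_kt_ke_k,\qquad z_k=\lambda_k-B_ku_k,\tag{7}$$

where the matrix $B_k$ solves $B_ks_i=q_i$ for $i=k-m,\dots,k-1$. The displacement along $e_k$ keeps these equations well conditioned.

The *Newton rule* is

$$y_1=z_0,\qquad y_{k+1}=\lambda_k+\nabla^2p(u_k)u_k.\tag{8}$$

It is a local rule, because $\nabla^2p(u_k)$ is determined by $\lambda_k$ and the first two derivatives of $f,h$ at $x_k$.

**PROPOSITION 2.** *Let* A *and* B *hold, and let $S\subset R^m$ be bounded. There is a constant $K$ with the following property. For every sufficiently large $M_2$ there is a $c^*$ such that, if $z_0\in S$ and $c_k>c^*$ for all $k$, both rules are well defined and*

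$$\|x_k-\bar x\|\le2K\,T_k(j,M_2),\qquad\|y_k-\bar y\|\le2c_kT_k(j,M_2)\qquad\forall k\ge1.\tag{9}$$

*Here $j=m$ for the secant rule and $j=0$ for the Newton rule.*

On the problems constructed for Proposition 1, with $z_0=0$, the proof gives constants $K,M_2,c^*$ that depend only on $m$. Thus one fixed secant rule satisfies (9) on all of them.

We now compare the two propositions. The *order* of $\{x_k\}$ (its R-order) is the supremum of the $\tau>1$ for which $\|x_k-\bar x\|\le\exp(-\gamma\tau^k)$ for some $\gamma>0$ and all large $k$. It is 1 if there is no such $\tau$. Let $\tau_j>1$ solve $\tau^j(\tau-1)=1$. Induction gives

$$\tau_j^{\,i-j}\le F_j(i)\le\tau_j^{\,i}.$$

Hence (6) implies

$$\|x_k-\bar x\|\ge\exp\Big(-\tau_j^{\,k}\sum_{i=1}^k\tau_j^{-i}\ln(M_1c_i)\Big).\tag{10}$$

The sum is bounded if $c_i\le s^i$ for some $s>1$. In the other direction, if all $c_i\ge2M_2$, then $T_k(j,M_2)\le2^{-F_j(k-1)}$, so (9) gives order at least $\tau_j$. For rules whose penalty parameters grow at most geometrically, we obtain the following values.

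| Information at the minimizing points | Best order that can be guaranteed |
|---|---|
| Values and gradients, $m=1$ | $\tau_1=(1+\sqrt5)/2$ |
| Values and gradients, $m\ge2$ | between $\tau_m$ and $\tau_{m-1}$ |
| Second derivatives, or all derivatives | $\tau_0=2$ |

The interval is approximately $[1.184,1.198]$ for $m=10$ and $[1.0343,1.0346]$ for $m=100$. As $j\to\infty$ we have $\tau_j\to1$, so $w=j\ln\tau_j$ satisfies $w+\ln w=\ln j+o(1)$. Both endpoints are therefore

$$1+\frac{\ln m-\ln\ln m+o(1)}{m}.\tag{11}$$

## 3. Proofs of Propositions 1 and 2

The lower bound rests on the following lemma. It says that a suitable choice of sign in a perturbation pushes the next point away from a given hyperplane, whatever multiplier the rule has chosen. We write $DG$ for the Jacobian of a map $G$.

**LEMMA 1.** *Let $G:R^m\to R^m$ be continuously differentiable with $\|DG-I\|\le\frac12$. Let $d$ be a unit vector and $\ell$ an affine function with gradient $g$. Let $c\ge1$, $a>0$, $a\|g\|\le\frac12$ and $\omega\in\{0,1\}$. Suppose that*

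$$G(u^0)+cu^0+y=0,\qquad(d'u^0)\,\ell(u^0)\ge0,$$

$$G(u)+cu+y=a\,[\ell(u)d+\omega(d'u)g].$$

*Then $|d'u|\ge a|\ell(u)|/(10c)$.*

*Proof.* Let $H$ be the average of $DG$ over the segment from $u^0$ to $u$, and let $P=(H+cI)^{-1}$. Then $\|P\|\le1$ and $\|Pd\|\ge1/(c+\frac32)$. Hence

$$d'Pd=(Pd)'(H+cI)Pd\ge\frac{c+\frac12}{(c+\frac32)^2}\ge\frac1{5c}.$$

Thus $\pi=a\,d'Pd$ lies in $[a/(5c),a]$.

Put $\alpha=d'u$ and $\beta=\ell(u)$. Subtracting the two equations gives $u^0=u-aP(\beta d+\omega\alpha g)$. Therefore

$$d'u^0=(1-\omega a\,d'Pg)\alpha-\pi\beta,\qquad\ell(u^0)=(1-a\,g'Pd)\beta-\omega a(g'Pg)\alpha.$$

Suppose $|\alpha|<\pi|\beta|/2$. Then $\beta\ne0$ and

$$\frac{d'u^0}{\beta}\le\frac32\cdot\frac\pi2-\pi<0,\qquad\frac{\ell(u^0)}{\beta}\ge\frac12-\frac{a^2\|g\|^2}{2}>0.$$

This contradicts $(d'u^0)\ell(u^0)\ge0$. Hence $|\alpha|\ge\pi|\beta|/2$. Q.E.D.

*Proof of Proposition 1.* We first treat any $j$ with $0\le j\le m-1$. This covers (b), and (a) for $m\ge2$. The remaining assertions are proved at the end.

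Write $x=(u,\xi)\in R^m\times R^{n-m}$. The problem will be

$$f(x)=p(u)+\tfrac12\|\xi\|^2,\qquad h(x)=u,\tag{12}$$

with $\|\nabla^2p-I\|\le\frac12$. Then $\bar x=0$ and $\bar y=-\nabla p(0)$. Moreover $x_k=(u_k,0)$, where $u_k$ is the unique solution of

$$\nabla p(u_k)+c_ku_k+y_k=0.\tag{13}$$

Fix a smooth function $\chi(w)=\chi_0(\|w\|^2)$ that equals 1 for $\|w\|\le\frac12$ and 0 for $\|w\|\ge\frac34$. There is an absolute constant $C_0\ge1$ that bounds the operator norms of the derivatives of orders 0 to 3 of $\chi Q$, for every polynomial $Q$ of degree at most 2 with

$$|Q(0)|\le2,\qquad\|\nabla Q(0)\|\le2,\qquad\|\nabla^2Q\|\le2.\tag{14}$$

Set

$$\varepsilon=\frac1{2(2m+2+C_0)},\qquad M_1=\frac{20}{\varepsilon}.$$

As the rule selects its penalty parameters, define

$$t_k=T_k(j,1/M_1),\qquad\rho_k=t_{k-1-j},\qquad a_k=\varepsilon\rho_kt_{k-1}.$$

By (5), for $k\ge1$,

$$t_k=\frac{a_k}{20c_k}\le\frac12t_{k-1}\le\frac12\rho_k.\tag{15}$$

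Let $\chi_k\equiv1$ for $k\le j+1$, and $\chi_k(u)=\chi(u/\rho_k)$ for $k\ge j+2$.

*The induction.* We construct smooth functions $p_k=p_{k-1}-\varphi_k$, points $u_k$, and affine functions $\ell_k(u)=1+g_k'u$. We start from $p_0(u)=\frac12\|u\|^2$ and $g_0=0$.

Call an index $i\ge1$ *inner* if $i\le j+1$ or $\|u_i\|<\rho_i/2$. For an inner index, $\chi_i=1$ near $u_i$. We maintain the following properties.

(i) $\|\nabla^2p_k-I\|\le\frac12$ and $\|\nabla^3p_k\|\le1$ everywhere.

(ii) On problem (12) with $p=p_k$, the first $k$ minimizations yield $u_1,\dots,u_k$.

(iii) $\|u_i\|\ge t_i$ for $1\le i\le k$.

(iv) $\|g_k\|\le1/t_k$, and $\ell_k(u_i)=0$ for every inner $i$ with $k-j<i\le k$.

They hold for $k=0$. Assume them for $k-1$. Let $(y_k,c_k)$ be the next choice of the rule on the problem with $p=p_{k-1}$, and let $u^0$ solve (13) for that function.

Since $j\le m-1$, there is a unit vector $d_k$ with

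$$d_k'u_i=0,\qquad\max\{1,k-j\}\le i\le k-1.\tag{16}$$

Choose its sign so that $(d_k'u^0)\ell_{k-1}(u^0)\ge0$, and define

$$\varphi_k(u)=a_k\,\chi_k(u)\,(d_k'u)\,\ell_{k-1}(u).\tag{17}$$

*Verification of* (i). For $k\le j+1$, the function $\varphi_k$ is a polynomial of degree at most 2, and $\|\nabla^2\varphi_k\|\le2a_k\|g_{k-1}\|\le2\varepsilon$.

For $k\ge j+2$ we have

$$\varphi_k(\rho_kw)=\varepsilon\rho_k^3\,\chi(w)Q(w),\qquad Q(w)=(d_k'w)\Big(\frac{t_{k-1}}{\rho_k}+t_{k-1}g_{k-1}'w\Big).$$

This $Q$ satisfies (14), so

$$\|\nabla^r\varphi_k\|\le C_0\varepsilon\rho_k^{3-r},\qquad r=0,1,2,3.\tag{18}$$

By (15), the radii $\rho_i$ with $i\ge j+2$ have sum at most 1. Consequently

$$\|\nabla^2p_k-I\|\le2(j+1)\varepsilon+C_0\varepsilon\le\tfrac12.\tag{19}$$

For $i\ge j+2$, the third derivative of $\varphi_i$ vanishes outside the shell $\rho_i/2\le\|u\|\le3\rho_i/4$. These shells are disjoint because $\rho_{i+1}\le\rho_i/2$. Hence $\|\nabla^3p_k\|\le C_0\varepsilon\le1$.

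*Verification of* (ii). Let $1\le i<k$. There are three cases.

- If $i\le k-1-j$, then $\|u_i\|\ge t_i\ge\rho_k$, so $\chi_k$ vanishes near $u_i$.
- If $i$ is not inner, then $i\ge j+2$ and $\|u_i\|\ge\rho_i/2\ge\rho_k$. Again $\chi_k$ vanishes near $u_i$.
- Otherwise $d_k'u_i=0$ by (16), and $\ell_{k-1}(u_i)=0$ by (iv).

In each case $\varphi_k$ and $\nabla\varphi_k$ vanish at $u_i$. When $j=0$ the first case always applies, so all derivatives of $\varphi_k$ vanish there.

Replacing $p_{k-1}$ by $p_k$ therefore changes neither the first $k-1$ minimizing points nor the data given to the rule. The rule again selects $(y_k,c_k)$. We define $u_k$ as the solution of (13) with $p=p_k$, and (ii) follows.

*Verification of* (iii) *and* (iv). If $k$ is not inner, then $\|u_k\|\ge\rho_k/2\ge t_k$. We take $\ell_k=\ell_{k-1}$, and both properties hold.

If $k$ is inner, then

$$\nabla p_{k-1}(u_k)+c_ku_k+y_k=\nabla\varphi_k(u_k)=a_k\big[\ell_{k-1}(u_k)d_k+(d_k'u_k)g_{k-1}\big].$$

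Since $a_k\|g_{k-1}\|\le\varepsilon\le\frac12$, Lemma 1 applies with $G=\nabla p_{k-1}$ and $\omega=1$. Together with (15) it gives

$$|d_k'u_k|\ge2t_k\,|\ell_{k-1}(u_k)|.$$

There is thus a scalar $\mu_k$ with $|\mu_k|\le1/(2t_k)$ such that

$$\ell_k(u)=\ell_{k-1}(u)+\mu_k\,d_k'u\tag{20}$$

vanishes at $u_k$. By (16), $\ell_k$ still vanishes at the earlier points required in (iv). Also

$$\|g_k\|\le\frac1{t_{k-1}}+\frac1{2t_k}\le\frac1{t_k}.$$

Finally, $g_k'u_k=-1$ implies $\|u_k\|\ge t_k$. This completes the induction.

*Passage to the limit.* By (18), the $p_k$ converge uniformly, with their first two derivatives, to a function $p$. By (i), $\|\nabla^2p-I\|\le\frac12$, and $\nabla^2p$ has Lipschitz constant at most 1. Hence (12) satisfies A and B.

Near any nonzero point only finitely many $\varphi_k$ are nonzero, so $p$ is smooth there. By the verification of (ii), the data at $u_i$ are the same for $p$ as for $p_i$. The rule therefore generates the entire sequence $\{u_k\}$ on this one problem.

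The first inequality of (6) is now (iii). By (13) and the monotonicity of $\nabla p$,

$$\|y_k-\bar y\|=\|c_ku_k+\nabla p(u_k)-\nabla p(0)\|\ge c_k\|u_k\|,$$

which gives the second. Since $\nabla\varphi_k(0)=a_kd_k$, we also have $\|\bar y\|\le\sum a_k\le2\varepsilon\le1$.

*The case $m=j=1$.* We drop (16) and choose $d_k=\pm1$ by the same sign condition. In place of (17) we use

$$\varphi_k(u)=a_k\,\chi_k(u)\,d_k\int_v^u\ell_{k-1}(w)\,dw.$$

Here $v=u_{k-1}$ if $k=2$, or if $k\ge3$ and $|u_{k-1}|<\rho_k$. In all other cases $v=0$.

In the first situation the index $k-1$ is inner. Thus $\ell_{k-1}(v)=0$, and $\varphi_k$ has a double zero at $u_{k-1}$. In the second situation either $k=1$ or $\chi_k$ vanishes near $u_{k-1}$. Older points are handled by the cutoff as before, so (ii) holds.

For $k\le2$ we still have $|\varphi_k''|\le2\varepsilon$. For $k\ge3$ we have $|v|\le\rho_k$, so the rescaled polynomial satisfies (14), and (18) holds. At an inner index we apply Lemma 1 with $\omega=0$. Property (iv) now requires a zero only at $u_k$, which (20) supplies. The rest of the proof is unchanged.

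*An absolute constant.* Suppose $2j+1\le m$. For $k\le j+1$ we may then also require $d_k$ to be orthogonal to $d_1,\dots,d_{k-1}$. For these indices,

$$g_{k-1}=\sum_{i<k}\mu_id_i,\qquad t_{k-1}|\mu_i|\le2^{-(k-1-i)}.$$

In the orthonormal vectors $d_i$, any partial sum of $\sum_{k\le j+1}t_{k-1}d_kg_{k-1}'$ is a matrix whose absolute row and column sums are at most 2. Its norm is therefore at most 2. The term $2(j+1)\varepsilon$ in (19) may thus be replaced by $4\varepsilon$, and $\varepsilon=1/(8+2C_0)$ suffices. Q.E.D.

For the upper bounds we use the following result from [2] (Proposition 1, Lemma 4, and the argument preceding Proposition 4).

**LEMMA 2.** *Under* A *and* B, *there are continuously differentiable functions $x(u),\lambda(u)$ on a ball $U$ about 0, with $x(0)=\bar x$ and $\lambda(0)=\bar y$, such that*

$$\nabla f(x(u))+\nabla h(x(u))\lambda(u)=0,\qquad h(x(u))=u,\qquad\lambda(u)=-\nabla p(u).$$

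*The ball may be taken arbitrarily small. For every bounded set $S'$ there is a $c(S')$ such that, if $y_k\in S'$ and $c_k>c(S')$, then $x_k$ exists, $u_k\in U$, $x_k=x(u_k)$, and $\lambda_k=\lambda(u_k)$.*

*Proof of Proposition 2.* The derivatives of $x(u)$ and $\lambda(u)$ are blocks of the inverse Jacobian of the first two equations in Lemma 2. By B they are Lipschitz continuous when $U$ is small. Let $K$ be a common Lipschitz constant for $x(\cdot)$, $\lambda(\cdot)$ and $D\lambda(\cdot)$ on $U$. Put

$$J=D\lambda(0),\qquad R_0=\sup_{z\in S}\|z-\bar y\|,\qquad\eta=\frac1{8\sqrt m},\qquad C=R_0+18\sqrt m\,K.$$

Take $M_2\ge4C/\eta$. Let $S'$ be the closed ball of radius $2M_2$ about $\bar y$, and let

$$c^*=\max\{1,\ c(S'),\ M_2/\eta\}.$$

Then $K/c_k\le\eta/4$. For either value of $j$, the numbers $t_k=T_k(j,M_2)$ satisfy $t_k\le\eta t_{k-1}$ and $c_kt_k\le M_2$ for $k\ge1$.

For the secant rule we prove by induction that

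$$\|u_k-t_ke_k\|\le\eta t_k\quad(k\ge1),\qquad\|z_k-\bar y\|\le Ct_kt_{k-m}\quad(k\ge0).\tag{21}$$

The second inequality holds for $k=0$. Assume (21) for all indices below $k$. By (5),

$$\|z_{k-1}-\bar y\|\le\frac{C}{M_2}c_kt_k\le\frac\eta4c_kt_k.$$

Hence $\|y_k-\bar y\|\le2c_kt_k\le2M_2$, and Lemma 2 applies.

By (7), $c_k(u_k-t_ke_k)=\lambda(u_k)-z_{k-1}$. Therefore

$$\|u_k-t_ke_k\|\le\frac\eta4\|u_k\|+\frac\eta4t_k\le\frac\eta4\|u_k-t_ke_k\|+\frac\eta2t_k.$$

This gives the first inequality in (21). In particular, $\|u_k\|\le2t_k$.

For $i\le k-1$ it follows that $\|s_i-e_i\|\le3\eta$. The matrix with columns $s_{k-m},\dots,s_{k-1}$ thus differs from a permutation matrix by at most $3\eta\sqrt m<\frac12$ in norm. Its inverse exists and has norm at most 2, so $B_k$ is well defined.

For $1\le i\le k-1$, the segment from $u_i$ to $u_{i+1}$ lies within distance $2t_i$ of 0, and $\|s_i\|\le2$. Hence $\|q_i-Js_i\|\le4Kt_i$. The same bound holds for $i\le0$, because $\|J\|\le K$ and $t_i=1$. Consequently $\|B_k-J\|\le8\sqrt m\,Kt_{k-m}$, and

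$$\|z_k-\bar y\|\le\frac K2\|u_k\|^2+\|B_k-J\|\,\|u_k\|\le18\sqrt m\,Kt_kt_{k-m}.$$

This proves (21). Since $\|x_k-\bar x\|\le K\|u_k\|$, we obtain (9).

For the Newton rule we show that $\|y_k-\bar y\|\le c_kt_k/2$. This holds for $k=1$, since $M_2\ge2R_0$. If it holds for $k$, then Lemma 2 applies and

$$c_k\|u_k\|\le K\|u_k\|+c_kt_k/2.$$

Thus $\|u_k\|\le t_k$. Taylor's formula at $u_k$ now gives

$$\|y_{k+1}-\bar y\|\le Kt_k^2/2\le c_{k+1}t_{k+1}/2.$$

Again (9) follows. Q.E.D.

## 4. The dual functional and unconstrained methods

With a fixed penalty parameter, a minimization of (2) evaluates the dual functional and its gradient [2, § 4]. Every gradient-based method for unconstrained minimization can therefore serve as an updating rule, and Proposition 1 applies to it.

**PROPOSITION 3.** *For each $m\ge1$ there is a constant $C_m$ with the following properties.*

(a) *Let a deterministic method choose points $y_1,y_2,\dots\in R^m$ from the values and gradients of a function $\Phi$ at the preceding points. There is a $\Phi$ with Lipschitz Hessian, with $\frac25I\le\nabla^2\Phi\le\frac23I$, and with minimizing point $\bar y$ in the unit ball, such that*

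$$\|y_k-\bar y\|\ge\exp(-C_m\tau_j^{\,k})\quad\forall k\ge1,\qquad j=\max\{m-1,1\}.$$

(b) *Let a deterministic method choose its points from the values of a map $\Psi:R^m\to R^m$ at the preceding points. There is a $\Psi$ with Lipschitz Jacobian, with $\|D\Psi\|\le\frac23$ and $\|(D\Psi)^{-1}\|\le\frac52$, and with a unique zero $\bar y$, lying in the unit ball, such that*

$$\|y_k-\bar y\|\ge\exp(-C_m\tau_m^{\,k})\quad\forall k\ge1.$$

*Proof.* (a) For a problem (12), let $\Phi(y)=-\min_xL(x,y,1)$. Let $u(y)$ solve $\nabla p(u)+u+y=0$. Then

$$\nabla\Phi(y)=-u(y),\qquad\nabla^2\Phi(y)=[\nabla^2p(u(y))+I]^{-1}.$$

The value and gradient of $\Phi$ at $y_k$ are determined by $y_k$, $f(x_k)$ and $h(x_k)$. The method thus defines a first order rule with $c_k\equiv1$. For the problem given by Proposition 1, $\Phi$ has the stated properties. The bound follows from (6) by the calculation in (10).

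(b) We repeat the construction of § 3 with $j=m$ and $c_k\equiv1$. The gradients $\nabla p_k$ are replaced by vector fields

$$G_0(u)=u,\qquad G_k=G_{k-1}-W_k,\qquad W_k(u)=a_k\chi_k(u)\ell_{k-1}(u)\,d_k.$$

The value returned to the method at $y_k$ is the solution $u_k$ of $G_k(u)+u+y_k=0$. We require $d_k'u_i=0$ only for $\max\{1,k-m+1\}\le i\le k-1$. These are at most $m-1$ conditions. The sign of $d_k$ is chosen as before.

The three cases in the verification of (ii) show that $W_k(u_i)=0$ for $i<k$. In the third case the single factor $\ell_{k-1}(u_i)=0$ now suffices.

For $k\le m+1$, the map $W_k$ is affine and $\|DW_k\|\le\varepsilon$. For larger $k$, rescaling gives $\|D^rW_k\|\le C_0\varepsilon\rho_k^{2-r}$ for $r=0,1,2$. The second derivatives are supported in the same disjoint shells. Hence $\|DG_k-I\|\le\frac12$ and $\|D^2G_k\|\le1$.

At an inner index, Lemma 1 with $\omega=0$ yields (20). The orthogonality conditions preserve the zeros required in (iv). Thus $\|u_k\|\ge T_k(m,1/M_1)$ for all $k$.

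Let $G=\lim G_k$, and let $\Psi(y)$ be the solution $u$ of $G(u)+u+y=0$. Then $D\Psi(y)=-[DG(\Psi(y))+I]^{-1}$ has the stated properties. The unique zero of $\Psi$ is $\bar y=-G(0)$, and $\|\bar y\|\le1$. As before, $\|y_k-\bar y\|\ge\|u_k\|$, and the calculation in (10) completes the proof. Q.E.D.

Part (a) covers deterministic variable metric and conjugate gradient methods, provided that every evaluation made in a line search counts as a step. Part (b) shows that, for equations with Lipschitz Jacobian, no deterministic method using only values can guarantee an order above the classical secant order $\tau_m$.

The proof also shows where the difference between the lags $m-1$ and $m$ arises. To preserve the data at a point, the scalar perturbation (17) uses two vanishing factors, whereas a general vector field needs only one.

## 5. Treatment of smoother problems and of other estimates

The leading term $(\ln m)/m$ in (11) persists under any fixed finite degree of smoothness. Let $\nu\ge1$ be an integer, $m\ge2$ and $j=m-1$. In § 3, take

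$$a_k=\varepsilon\rho_k^\nu t_{k-1},\qquad t_k=a_k/(20c_k),\qquad\rho_k=t_{k-1-j}.$$

Since $\rho_k\le1$, the induction remains valid. For $k\ge j+2$, the derivative of order $r$ of $\varphi_k$ is now $O(\rho_k^{\nu+2-r})$. For $r\ge3$ it is supported in the same shell as before. Hence $p$ has Lipschitz continuous derivatives of order $\nu+1$.

The recursion becomes

$$t_k=\frac{t_{k-1}\,t_{k-m}^{\,\nu}}{M_1c_k}.$$

Taking logarithms as in (10), we find that a first order rule with at most geometric penalty growth has, on this problem, order at most the root $\tau>1$ of $\tau^{m-1}(\tau-1)=\nu$. For fixed $\nu$, this root is $1+(1+o(1))(\ln m)/m$.

Next, in (12) the solution $\bar x=0$ is simple, and the difficulty lies in finding $\bar y$. One can hide $\bar x$ as well, so that no extrapolation of the data recovers it at a higher order. Let $n=m+1$, fix $N\ge j+1$, and use the functions constructed in § 3 to define

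$$q(u)=\varepsilon\rho_{N+1}^2t_N\,\chi_{N+1}(u)\,\ell_N(u),\qquad f_\pm(u,\xi)=p(u)+\tfrac12(\xi\mp q(u))^2,\qquad h(u,\xi)=u.$$

The rescaling used for (18) bounds the derivatives of $q$ up to order 3, uniformly in $N$. Both problems therefore satisfy A and B with uniform constants.

The function $q$ vanishes at $u_1,\dots,u_N$, and it vanishes near these points when $j=0$. The first $N$ minimizations thus give the rule identical data on the two problems. Their solutions are $(0,\pm\varepsilon t_Nt_{N-j}^2)$. Any estimate of $\bar x$ computed from those data has error at least $\varepsilon t_Nt_{N-j}^2\ge\varepsilon t_N^3$ on one of them. Under at most geometric penalty growth, this is at least $\exp(-C\tau_j^{\,N})$ for a constant $C$ independent of $N$.

## 6. Conclusions

Among deterministic rules that use values and gradients at the minimizing points, the estimate (3) has the best possible dependence on the penalty parameters for the first $m$ minimizations. In the long run it can be improved to doubly exponential convergence. With at most geometric penalty growth, however, the best order exceeds 1 by only about $(\ln m)/m$. Second derivatives raise the order to 2, and under assumptions A and B higher derivatives do not raise it further.

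For $m\ge2$ we have not determined the exact order within $[\tau_m,\tau_{m-1}]$. The open question is whether a rule can profit from the symmetry of $\nabla^2p$, which the secant rule does not use. Randomized rules, and rules that inspect the inner iterations, are not covered by our lower bounds.
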